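# The exact modulus of continuity of the conditional minimum volume process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\widehat\mu(\alpha|x)$ be the smallest total length of a union of at most $r$ intervals containing a fraction $\alpha$ of the $N$ real responses whose covariates fall in a small cube around $x$. The standardized volume process is close to a Brownian bridge, which suggests that it has Lévy's modulus of continuity $\sqrt{2\delta\log(1/\delta)}$. We show that this fails at short lags. We assume stationary observations with bounded conditional densities and sufficiently fast strong mixing, a bandwidth at most of the usual order, and a smooth conditional density whose level sets have exactly $r$ components with nonzero slopes at their endpoints. Over a compact range of levels, the modulus is then asymptotic in probability to Lévy's modulus **divided by $\sqrt{2r}$** when $N^{-1}\log N\ll\delta\ll(N^{-1}\log N)^{1/3}$. At longer lags tending to zero it is asymptotic to Lévy's modulus. For $N^{-1/2}\ll\delta\ll(N^{-1}\log N)^{1/3}$, the modulus of the Bahadur-Kiefer remainder is $\sqrt{1+1/(2r)}$ times Lévy's. The key result is a deviation estimate for the infimal convolution of $2r$ Brownian motions with parabolic drift.

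*Keywords:* Bahadur-Kiefer approximation, generalized conditional quantile, infimal convolution, level set, minimum volume set, oscillation modulus, shorth, strong mixing.

## 1 Introduction

The volume of a minimum volume set (MV-set), as a function of its coverage, is a generalized quantile function in the sense of Einmahl and Mason (1992). To first order its empirical version behaves like an ordinary quantile function. We ask whether the two also have the same local oscillations.

Let $\{(X_t,Y_t)\}$ be strictly stationary, with $X_t\in\mathbf R^d$ and $Y_t\in\mathbf R$. Write $f$ for the density of $X_t$, and $F(\cdot|x)$ and $g(\cdot|x)$ for the conditional distribution and density of $Y_t$ given $X_t=x$. Fix $x$ and put $U_h=x+[-h,h]^d$. With the uniform kernel, the conditional empirical distribution is

$$\widehat F_n(C|x)=\frac1N\sum_{t=1}^nI_{\{X_t\in U_h,\,Y_t\in C\}},\qquad N=\sum_{t=1}^nI_{\{X_t\in U_h\}}.$$

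Let $\mathcal I_r$ be the class of unions of at most $r$ closed intervals, and let

$$\widehat\mu(\alpha|x)=\min\{\mathrm{Leb}(C):C\in\mathcal I_r,\ \widehat F_n(C|x)\ge\alpha\}.$$

Define $\mu(\alpha|x)$ in the same way from $F(\cdot|x)$. Under our conditions the latter minimum is attained by a level set $\Gamma(\alpha)=\{y:g(y|x)\ge\lambda_\alpha\}$. The standardized volume process and the empirical process along the level sets are

$$v_n(\alpha)=\sqrt N\,\lambda_\alpha\{\widehat\mu(\alpha|x)-\mu(\alpha|x)\},\qquad \nu_n(\alpha)=\sqrt N\,\{\widehat F_n(\Gamma(\alpha)|x)-\alpha\}.\tag{1.1}$$

For unconditional *i.i.d.* samples, Gaussian limits for the volume are due to Grübel (1988) and Einmahl and Mason (1992). Kim and Pollard (1990) found the cube root behaviour of the shortest interval itself, and Berthet and Einmahl (2022) obtained cube root limits for more general MV-sets. Polonik (1997) bounded the Bahadur-Kiefer remainder $v_n+\nu_n$. Polonik and Yao (2002) extended such bounds to the conditional setting under strong mixing, by controlling the modulus of continuity of the set-indexed empirical process.

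For classes such as $\mathcal I_r$, these bounds are of order $N^{-1/6+o(1)}$. They therefore cannot resolve increments of $v_n$ at lags below $N^{-1/3}$. For the ordinary empirical and quantile processes, in contrast, Stute (1982) and Mason (1984) showed that Lévy's modulus

$$\ell(\delta)=\sqrt{2\delta\log(1/\delta)}$$

remains exact down to lags just above $N^{-1}\log N$.

In this paper we determine the modulus of $v_n$ in the missing range. It is $\ell(\delta)/\sqrt{2r}$. The constant depends only on the number of free endpoints, and not on the slopes of the density or the sizes of the components. We know of no earlier result of this kind, even for the shortest interval of an *i.i.d.* sample.

§2 states this result and the Gaussian estimate behind it. §3 treats the increments of the Bahadur-Kiefer remainder. §4 discusses an application and the limits of the results. All proofs are in §5.

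## 2 The modulus of continuity of the volume process

Fix $r\ge1$ and $A=[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2<1$. The letter $c$ stands for positive constants whose value may change. We use the following conditions.

**(A1)** The density $f$ is positive and twice continuously differentiable near $x$. For each $y$, the map $u\mapsto F((-\infty,y]|u)$ is continuous at $x$. There is a compact interval $J$ such that $g(y|u)$ is positive and twice continuously differentiable in $(u,y)$ near $\{x\}\times J$.

**(A2)** For each $\alpha\in A$ there is $\lambda_\alpha$ such that $F(\Gamma(\alpha)|x)=\alpha$, and $\Gamma(\alpha)$ consists of exactly $r$ disjoint compact intervals in the interior of $J$. The function $g(\cdot|x)$ equals $\lambda_\alpha$ only at their $2r$ endpoints, and its derivative does not vanish there. Moreover, $\sup_{y\notin J}g(y|x)<\lambda_{\alpha_2}$.

**(B1)** The strong mixing coefficients of $\{(X_t,Y_t)\}$ satisfy $\alpha_{\rm mix}(j)=O(j^{-\beta})$ for some $\beta>16(d+4)$.

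**(B2)** Given $\mathcal G_t=\sigma\{X_t,(X_s,Y_s):s<t\}$, the variable $Y_t$ has a density bounded by a constant. Further, $P(X_0\in U_h,X_j\in U_h)\le ch^{d+1}$ for all $j\ge1$.

**(B3)** $n_h:=nh^d\to\infty$ and $nh^{d+4}=O(1)$.

Exponential strong mixing implies (B1). If $X_t=(Y_{t-1},\dots,Y_{t-d})$, the second part of (B2) follows from the first part and (A1). Condition (B3) allows the usual bandwidth $h\asymp n^{-1/(d+4)}$. Under these conditions $N/n_h\to2^df(x)$ in probability.

For a function $v$ on $A$, put

$$\omega(v,\delta)=\sup\{|v(\alpha)-v(\alpha')|:\alpha,\alpha'\in A,\ |\alpha-\alpha'|\le\delta\},\qquad \delta_n^*=\Big(\frac{\log n_h}{n_h}\Big)^{1/3}.$$

**Theorem 2.1 (Exact modulus of continuity)** *Suppose that* (A1), (A2) *and* (B1)–(B3) *hold, and let $\delta=\delta_n\to0$.*

(i) *If $n_h\delta/\log n_h\to\infty$ and $\delta/\delta_n^*\to0$, then*

$$\frac{\omega(v_n,\delta)}{\ell(\delta)}\xrightarrow{P}\frac1{\sqrt{2r}}.$$

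*The same holds if the supremum is restricted to $|\alpha-\alpha'|=\delta$.*

(ii) *If $\delta/\delta_n^*\to\infty$, then $\omega(v_n,\delta)/\ell(\delta)\xrightarrow{P}1$.*

**Remark 2.2** (a) Part (ii) is what a uniform Bahadur-Kiefer approximation predicts. It shows that the upper limit on $\delta$ in part (i) is of the right order, including the logarithm. The proof covers unconditional *i.i.d.* samples as well.

(b) The constant has a simple explanation. The coverage of an MV-set can be raised by $\delta$ by moving any one of its $2r$ endpoints. An unusually large increase of the minimum volume therefore requires a shortage of observations at all $2r$ endpoints at once.

The main difficulty is to show that such coincidences occur as often as this count suggests. The endpoints are selected by the data, and MV-sets at many different levels may share some of them.

We now describe the Gaussian model for $v_n$ on the scale $N^{-1/3}$. Here $N\to\infty$ is deterministic, $L=\log N$, $m=2r$, and $\|\cdot\|$ is the maximum norm on $\mathbf R^m$. Let $W_1,\dots,W_m$ be independent two-sided Brownian motions. Let $a_1,\dots,a_m$ lie in a fixed compact subset of $(0,\infty)$, and put

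$$\theta_j=\frac{a_j^{-1}}{\sum_la_l^{-1}},\qquad H(y)=\sum_ja_j\Big(y_j-\theta_j\sum_ly_l\Big)^2=\sum_ja_jy_j^2-\frac{(\sum_jy_j)^2}{\sum_ja_j^{-1}}.$$

For a constant $K\ge1$ and $0\le s\le L^{1/3}$, define

$$\Xi_0(s)=\min\Big\{\sum_jW_j(y_j)+H(y):\ \sum_jy_j=s,\ \|y\|\le2KL^{1/3}\Big\},\tag{2.1}$$

$$\Xi_1(s)=\Xi_0(s)-\sum_jW_j(\theta_js).$$

Let $\Omega_K$ be the event that, for every such $s$, the minimum in (2.1) is attained at some $y$ with $\|y\|\le KL^{1/3}$.

**Theorem 2.3 (Large increments of the infimal convolution)** *Let $\iota\in\{0,1\}$ and $\sigma^2=\iota+1/m$. Suppose that $N^{-1}\le\eta=o(L^{1/3})$, that $\zeta>0$, and that $\zeta^2/(\eta L)$ is bounded away from $0$ and $\infty$. Put*

$$\Theta=\eta^{-1}\exp\{-\zeta^2/(2\sigma^2\eta)\}.$$

*Then, uniformly in $a_1,\dots,a_m$,*

(i) $P\big(\Omega_K\cap\{|\Xi_\iota(s')-\Xi_\iota(s)|\ge\zeta\text{ for some }s,s'\text{ with }|s'-s|\le\eta\}\big)\le N^{o(1)}\Theta$;

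(ii) $P\big(\Xi_\iota(s+\eta)-\Xi_\iota(s)\ge\zeta\text{ for some }s\big)\ge N^{-o(1)}\min(1,\Theta)$.

## 3 Increments of the Bahadur-Kiefer remainder

Let $R_n=v_n+\nu_n$. The Bahadur-Kiefer approximation says that the random fluctuations of the two summands nearly cancel. The next result shows that their increments stop cancelling at the lag $\delta_n^*$.

**Theorem 3.1 (Modulus of the remainder)** *Suppose that* (A1), (A2) *and* (B1)–(B3) *hold, and let $\delta=\delta_n\to0$.*

(i) *If $\sqrt{n_h}\,\delta\to\infty$ and $\delta/\delta_n^*\to0$, then*

$$\frac{\omega(R_n,\delta)}{\ell(\delta)}\xrightarrow{P}\sqrt{1+\frac1{2r}}.$$

(ii) *If $\delta/\delta_n^*\to\infty$, then $\omega(R_n,\delta)/\ell(\delta)\xrightarrow{P}0$.*

*In both cases $\omega(\nu_n,\delta)/\ell(\delta)\xrightarrow{P}1$.*

**Remark 3.2** In the range of part (i), the squared constants of $v_n$ and $\nu_n$ add up to that of $R_n$, as they would for independent Brownian motions. At these lags the remainder is rougher than either of the processes it compares.

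## 4 Discussion

To studentize the volume of a predictive region one needs an estimator of $\lambda_\alpha$. Since $\mu'(\alpha|x)=1/\lambda_\alpha$, the analogue of Siddiqui's (1960) difference quotient is

$$\widehat\lambda_\alpha=\frac{\delta}{\widehat\mu(\alpha+\delta|x)-\widehat\mu(\alpha|x)}.$$

**Corollary 4.1** *Under the conditions of Theorem* 2.1(i),

$$\sqrt{\frac{rN\delta}{\log(1/\delta)}}\ \sup_{\alpha_1\le\alpha\le\alpha_2-\delta}\Big|\frac{\lambda_\alpha}{\widehat\lambda_\alpha}-1\Big|\xrightarrow{P}1.$$

The condition $\delta/\delta_n^*\to0$ is also the condition under which the $O(\delta)$ bias of this estimator is negligible. Throughout this undersmoothed range, a uniform band computed from the Brownian bridge limit of $v_n$ is asymptotically too wide by the factor $\sqrt{2r}$.

Several cases are not covered. We do not treat lags of exact order $\delta_n^*$, lags of order $n_h^{-1}\log n_h$ or less, or the remainder at lags of order $n_h^{-1/2}$ or less. The reduction to independent observations uses the uniform kernel. Finally, (A2) requires the class to have as many intervals as the level set has components. It excludes $\mathcal I_2$ with a unimodal density, which is the null situation of the test proposed by Polonik and Yao (2002, §4).

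## 5 Appendix: Proofs

The lower bound in Theorem 2.3 is the main step. It uses a second moment argument over a large fixed number of scales, as in the theory of branching random walks (see Kistler 2015). On each scale a cyclic shift argument, in the spirit of Spitzer (1956), gives the probability that a given point is a minimizer. The correlation between points that share coordinates is controlled by Lemma 5.2. Its pigeonholing step is familiar in combinatorics (see Alon et al. 2007).

We call $\sum_j\int(\psi_j')^2$ the *energy* of $\psi=(\psi_1,\dots,\psi_m)$. It is the squared Cameron-Martin norm. Only increments of paths matter, so additive constants are ignored.

**Lemma 5.1** *Let $P$ be a centred Gaussian measure, $E$ an event, and $\psi$ a vector with squared Cameron-Martin norm $\mathcal E$.*

(i) *If $P(E)\ge1/2$, then $P(E+\psi)\ge\frac14\exp(-\mathcal E/2-2\sqrt{\mathcal E})$.*

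(ii) *Let $\mathcal E=o(L)$ and $t\ge N^{-c}$. Then $P(E)\le t$ implies $P(E+\psi)\le N^{o(1)}t$, and $P(E)\ge t$ implies $P(E+\psi)\ge N^{-o(1)}t$.*

**Proof of Lemma 5.1:** Part (i) follows from the Cameron-Martin formula and Chebyshev's inequality. For $u>1$, Hölder's inequality gives $P(E+\psi)\le P(E)^{1-1/u}e^{(u-1)\mathcal E/2}$, and the same bound holds with the two events interchanged. Let $u\to\infty$ slowly to obtain (ii). ∎

**Lemma 5.2** *Let $\mathcal A$ have probability $a>0$ in a product of $m$ probability spaces indexed by $\mathbf Z/m\mathbf Z$. There are a set $\mathcal A'\subset\mathcal A$ with*

$$P(\mathcal A')\ge\tfrac12a\,\{m+2+\log_2(1/a)\}^{-2^m}$$

*and numbers $f_S$, $S\subset\mathbf Z/m\mathbf Z$, with the following properties. Every section of $\mathcal A'$ obtained by fixing the coordinates in $S$ has probability at most $f_S$. Moreover $f_S\ge2^{-m-1}a$, and*

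$$\prod_{i=1}^mf_{S+i}\le\frac{(2a)^m}{P(\mathcal A')^{|S|}}.\tag{5.1}$$

**Proof of Lemma 5.2:** Let $\phi_S(\omega)$ be the probability of the section of $\mathcal A$ determined by $(\omega_j)_{j\in S}$. Since $P(\mathcal A\cap\{\phi_S\le t\})\le t$, removing all points at which some $\phi_S\le2^{-m-1}a$ removes probability at most $a/2$.

Classify the remaining points of $\mathcal A$ by the dyadic intervals $(f_S/2,f_S]$ containing the values $\phi_S$, and let $\mathcal A'$ be a most probable class. This gives all the assertions except (5.1).

The event $E_S=\{\phi_S>f_S/2\}$ contains $\mathcal A'$ and depends only on the coordinates in $S$. By Markov's inequality, $P(E_S)\le2a/f_S$. Each coordinate belongs to exactly $|S|$ of the sets $S+1,\dots,S+m$. For such a covering, the generalized Hölder inequality of Finner (1992) states that $P(\bigcap_iE_{S+i})^{|S|}\le\prod_iP(E_{S+i})$. This proves (5.1). ∎

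**Proof of Theorem 2.3(i):** Suppose that $\Xi_\iota(s+\Delta)-\Xi_\iota(s)\ge\zeta$, where $|\Delta|\le\eta$ and $\Delta$ may have either sign. Let $y$ be a minimizer at $s$ with $\|y\|\le KL^{1/3}$.

Adding $\Delta$ to any one coordinate of $y$ gives a feasible point at $s+\Delta$, and changes $H$ by $O(L^{1/3}\eta)=o(\zeta)$. Averaging over the $m$ choices, we obtain

$$\frac1m\sum_j\{W_j(y_j+\Delta)-W_j(y_j)\}-\iota\sum_j\{W_j(\theta_j(s+\Delta))-W_j(\theta_js)\}\ge(1-o(1))\zeta.\tag{5.2}$$

For fixed $y$ and $\Delta$, with $s=\sum y_j$, the two sums have nonnegative covariance. The left side therefore has variance at most $\sigma^2\eta$.

For $z\in\eta\mathbf Z^m$, let $E_z$ be the event that (5.2) holds for some $y,\Delta$ with $\|y-z\|\le\eta$ and $|\Delta|\le\eta$. The supremum of the left side over this range has mean $O(\sqrt\eta)$. Gaussian concentration gives

$$P(E_z)\le N^{o(1)}\exp\{-\zeta^2/(2\sigma^2\eta)\}.\tag{5.3}$$

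The event $E_z$ depends on the increments of each $W_j$ in two intervals of length $O(\eta)$. Resample these increments independently. This gives Brownian motions $W_j'$ that are independent of $E_z$.

Outside an event of probability smaller than any power of $1/N$, all increments of $W_j$ and $W_j'$ over subintervals of $[-L,L]$ of length $O(\eta)$ are at most $L\sqrt\eta$ in absolute value. If a minimizer $y$ as above lies within $\eta$ of $z$, its optimality then implies

$$X(v):=\sum_j\{W_j'(z_j+v_j)-W_j'(z_j)\}\ge-cL\sqrt\eta-L\|v\|\qquad\Big(\sum_jv_j=0,\ \|v\|\le1\Big).\tag{5.4}$$

We claim that (5.4) has probability at most $N^{o(1)}\eta^{m-1}$. This is trivial if $\eta\ge L^{-7}$. Otherwise, add to each $W_j'(z_j+u)$ the function

$$L\min(|u|,L^{-2})+L^2\sqrt\eta\,\min\{1,|u|/(L^4\eta)\},$$

which has bounded energy. After this translation, (5.4) implies that $X(v)>X(0)$ for all $v$ in the hyperplane $\sum v_j=0$ with $L^4\eta\le\|v\|\le L^{-2}$.

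Choose $c(L^6\eta)^{-(m-1)}$ points of the hyperplane whose mutual distances lie between $L^4\eta$ and $L^{-2}$. The versions of the last event centred at these points are disjoint. They have equal probabilities, because $X$ has stationary increments. Each therefore has probability at most $c(L^6\eta)^{m-1}$, and Lemma 5.1(ii) proves the claim.

There are $O((L^{1/3}/\eta)^m)$ relevant points $z$. Multiply this number by (5.3) and by the bound for (5.4). ∎

**Proof of Theorem 2.3(ii):** Replacing $\zeta$ by $(1+o(1))\zeta$ changes $\Theta$ by a factor $N^{o(1)}$. It is therefore enough to produce an increment of at least $\zeta-o(\zeta)$. Fix a positive multiple $k$ of $m$. We prove the bound with an additional factor $N^{-2m^3/k}$, which suffices because $k$ is arbitrary.

Put $\Lambda=L^{1/8}$, $\langle u\rangle=\min\{1,\max(u,0)\}$, and

$$\chi_{a,b}(u)=\min\{|u|/\sqrt a,\ \sqrt{|u|},\ \sqrt b\}\qquad(0<a<b).$$

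The energy of $\chi_{a,b}$ is $2+\frac12\log(b/a)$.

*Step 1. Paths with a large increment.* Let $\zeta_1=\zeta/(m\sigma^2)$, $\zeta_2=\iota\zeta/\sigma^2$ and $p_i=\exp\{-\zeta_i^2/(2\eta)\}$. Then $\zeta_1+\zeta_2=\zeta$ and $p_1^mp_2=\eta\Theta$.

For a feasible point $z$ with $s=\sum z_j\in[0,L^{1/3}-\eta]$, let $I_j=[\theta_js,\theta_j(s+\eta)]$ and

$$\Psi_{z,j}(u)=\zeta_1\Big\langle\frac{u-z_j}\eta\Big\rangle-\theta_j\zeta_2\Big\langle\frac{u-\theta_js}{\theta_j\eta}\Big\rangle.$$

Assume that each $I_j$ is at distance at least $D\ge2\eta$ from $z_j$. Then $\Psi_z$ has energy $\zeta^2/(\sigma^2\eta)$.

Let $\varphi\ge0$ be even, with $\varphi(0)=0$ and energy $o(L)$, and write $\varphi_z=(\varphi(\cdot-z_j))_j$. Suppose that $W=W^0+\varphi_z+\Psi_z$, where $W^0$ has the following two properties.

(a) The increment of each $W_j^0$ over $I_j$ is at most $3\Lambda\sqrt\eta$ in absolute value.

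(b) Whenever $\sum v_j=\eta$ and $\|v\|\le L/2$,

$$\sum_j\{W_j^0(z_j+v_j)-W_j^0(z_j)\}+H(z+v)-H(z)-\zeta I_{\{\|v\|\ge D\}}\ge-\varphi(\|v\|)-o(\zeta).$$

If $\sum v_j=\eta$, then $\sum_j\langle v_j/\eta\rangle\ge1$ and $\sum_j\varphi(v_j)\ge\varphi(\|v\|)$. Between $z$ and $z+v$, the decreasing parts of $\Psi_z$ change by at most $\zeta$ in total, and they do not change if $\|v\|<D$. By (b), the objective in (2.1) at every feasible point for $s+\eta$ exceeds its value at $z$ by at least $\zeta_1-o(\zeta)$. Hence

$$\Xi_0(s+\eta)-\Xi_0(s)\ge\zeta_1-o(\zeta).$$

By the Cauchy-Schwarz inequality, the increment of $\varphi(\cdot-z_j)$ over $I_j$ is $o(\sqrt{\eta L})=o(\zeta)$. With (a), this shows that the increments of the $W_j$ over the $I_j$ add up to $-\zeta_2+o(\zeta)$. Therefore $\Xi_\iota(s+\eta)-\Xi_\iota(s)\ge\zeta-o(\zeta)$.

*Step 2. The case $\eta\ge L^{-4k-2}$.* Here $\eta=N^{o(1)}$, and one point $z$ is enough. Since $\eta^2=o(\zeta)$, we can choose $D$ with $D/\eta\to\infty$ and $D^2=o(\zeta)$. Take $z_j=2(-1)^jD$, so that $s=0$, $\|z\|=o(L^{1/3})$ and $H(z)=o(\zeta)$. Let

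$$\varphi(u)=m^2\Lambda\chi_{\eta,L}(u)+\zeta\langle|u|/D\rangle.$$

Its energy is $O(\Lambda^2\log L+L\eta/D)=o(L)$.

With probability tending to one, Brownian motions $W_j^0$ satisfy (a) and

$$|W_j^0(z_j+u)-W_j^0(z_j)|\le\Lambda\sqrt{\max(|u|,\eta)}\qquad(|u|\le L).$$

Since $\sum v_j=\eta$ forces $\|v\|\ge\eta/m$, they then satisfy (b). Lemma 5.1(i), applied to $\varphi_z+\Psi_z$, gives the probability $N^{-o(1)}p_1^mp_2$, as required.

*Step 3. Decomposition into scales.* From now on $\eta<L^{-4k-2}$. Put

$$\varepsilon=L^{-2},\qquad b_0=\eta/\varepsilon,\qquad M=\lfloor b_0^{-1/k}\rfloor,\qquad b_i=b_0M^i.$$

For large $N$ we have $L^3\le M\le N^{1/k}$ and $1/2\le b_k\le1$. Also $M^k=N^{o(1)}/\eta$.

Let $\pi_i$ denote linear interpolation on the grid $b_i\mathbf Z$, and let $\pi_{-1}$ be the identity. For $-1\le i<k$, a *piece of order $i$* is the restriction of some $(\pi_i-\pi_{i+1})W_j$ to one cell of the grid $b_{i+1}\mathbf Z$. Pieces of order $-1$ are Brownian bridges. The other pieces are linearly interpolated Gaussian bridges with $M$ steps. All pieces and the paths $\pi_kW_j$ are independent, and the Cameron-Martin space splits orthogonally in the same way.

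Regard a piece on a cell of length $b$ as a function on a circle. Call it *tame* if its values at any two points at circular distance $u$ differ by at most $\Lambda\sqrt{\max(u,\varepsilon b)}$. Gaussian tail bounds on a grid of mesh $\varepsilon b$ show that a piece fails to be tame with probability at most $c\varepsilon^{-2}e^{-\Lambda^2/c}$. This is smaller than any power of $1/L$.

Now let $\beta_1,\dots,\beta_m$ be independent standard Gaussian bridges with $M$ unit steps, interpolated linearly on $\mathbf R/M\mathbf Z$. Let $\mathcal A$ be the event that all of them are tame, that all their slopes are at most $L$ in absolute value, and that

$$\sum_j\beta_j(v_j)\ge0\quad\text{for all }v\in(\mathbf Z/M\mathbf Z)^m\text{ with }\sum_jv_j=0.\tag{5.5}$$

These $v$ form a group of order $M^{m-1}$, on which $\sum\beta_j(v_j)$ almost surely has a unique minimizer. The rotations $\beta_j\mapsto\beta_j(v_j+\cdot)-\beta_j(v_j)$ preserve the distribution, tameness and the slope bound. Consequently

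$$a:=P(\mathcal A)=(1-o(1))M^{-(m-1)}.\tag{5.6}$$

On $\mathcal A$, the inequality in (5.5) also holds for real $v$ with $\sum v_j=0$. Indeed, its left side is affine on each unit cube, and the section of such a cube by this hyperplane has integer vertices.

Take $\mathcal A'$ from Lemma 5.2, so that $P(\mathcal A')=N^{-o(1)}a$. With indices modulo $m$, put

$$\mathcal A_i=\{\beta:(\beta_{1+i},\dots,\beta_{m+i})\in\mathcal A'\}.$$

Since $\mathcal A$ is invariant under permutations of the coordinates, $\mathcal A_i\subset\mathcal A$. Using $\mathcal A_i$ on scale $i$ will allow us to apply (5.1) without knowing the individual numbers $f_S$.

*Step 4. The candidate points.* Consider all points $z$ of the form

$$z_j=2(-1)^jb_k+\sum_{i=0}^{k-1}t_{ij}b_i,\qquad t_{ij}\in[\varepsilon M,2\varepsilon M]\cap\mathbf Z.$$

There are $N^{-o(1)}M^{km}$ of them. We have $I_j\subset[0,4m\varepsilon]$, so Step 1 applies with $D=1/2$. For $0\le i<k$, the coordinate $z_j$ is at distance at least $\varepsilon b_{i+1}$ from the ends of its $b_{i+1}$-cell. It lies within $3\varepsilon b_i$ of the $t_{ij}$-th grid point of that cell.

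Call $[z_j,z_j+b_0]$ and the at most two $b_0$-cells meeting $I_j$ the *marked cells* of coordinate $j$. Let $G_z$ be the set of paths with the following properties.

- For each $0\le i<k$, take the $m$ pieces of order $i$ whose cells contain $z_1,\dots,z_m$. After Brownian rescaling to unit steps and rotation by $t_{i1},\dots,t_{im}$, they form an element of $\mathcal A_i$.
- The pieces of order $-1$ on the marked cells are tame.

Let $G_z'$ be the set of paths with the following properties, where "other" means not used in the definition of $G_z$.

- Every other piece of $W_j$ of order $i$ whose cell comes within $L^2b_{i+1}$ of $z_j$ is tame.
- Every other piece of order $i$ whose cell meets $[-L,L]$ is bounded by $L\sqrt{b_{i+1}}$.
- On $[-L,L]$, the increments of $\pi_kW_j$ at each lag $u$ are bounded by $\Lambda\min(u,\sqrt u)$.
- The increment of $\pi_0W_j$ over $I_j$ is bounded by $\Lambda\sqrt\eta$.

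The set $G_z'$ involves none of the pieces used in $G_z$. For the last property this is because $I_j$ and $z_j$ lie in different $b_k$-cells. A union bound gives $P(G_z')\to1$, uniformly in $z$.

Put $\chi_i=\chi_{\varepsilon b_i,L^2b_i}$ and $\varphi=c_1\Lambda\sum_{i=0}^k\chi_i$, with a large constant $c_1$. The energy of $\varphi$ is $O(\Lambda^2\log L)=o(L)$. We check that every $W^0\in G_z\cap G_z'$ satisfies (a) and (b). Property (a) is immediate, since $\varepsilon b_0=\eta$.

For (b), let $u=\|v\|\ge\eta/m$, and let $T_i$ be the contribution of the pieces of order $i$ to the sum in (b).

Suppose first that $i\ge0$ and $u\le\varepsilon b_{i+1}$. Then $z_j+v_j$ lies in the same cell as $z_j$. In the rescaled and rotated coordinates, $z$ is within $3\varepsilon$ of the origin, and the coordinates of $z+v$ add up to at most $(3m+1)\varepsilon$ in absolute value. By (5.5) for real arguments and the slope bound, $T_i\ge-cL\varepsilon\sqrt{b_i}$. The slope bound alone gives $T_i\ge-mLu/\sqrt{b_i}$. Since $L\sqrt\varepsilon=1$, these two bounds imply $T_i\ge-c\chi_i(u)$.

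Suppose next that $i=-1$ or $u>\varepsilon b_{i+1}$. If $u\le L^2b_{i+1}$, all pieces involved are tame and vanish at the ends of their cells, so $|T_i|\le c\Lambda\sqrt u$. If $u>L^2b_{i+1}$, then $|T_i|\le cL\sqrt{b_{i+1}}$. In both cases $|T_i|\le c\Lambda\chi_{i+1}(u)$.

The paths $\pi_kW_j^0$ contribute at least $-c\Lambda\chi_k(u)$. Since $H$ is convex and nonnegative and $z$ is bounded,

$$H(z+v)-H(z)\ge-c\min(u,1)\ge-c\chi_k(u).$$

Finally, $\zeta\le1$ for large $N$, so $\zeta I_{\{u\ge1/2\}}\le2\chi_k(u)$. Adding these bounds proves (b).

*Step 5. The first moment.* Put

$$E_z=\{W-\varphi_z-\Psi_z\in G_z\},\qquad Z=\sum_zI_{\{W-\varphi_z-\Psi_z\in G_z\cap G_z'\}}.$$

By Steps 1 and 4, the required increment occurs whenever $Z>0$.

The translation $\varphi_z+\pi_0\Psi_z$ has energy $o(L)$, because $\zeta^2/b_0=O(\varepsilon L)$. It is covered by Lemma 5.1(ii). The remaining translation $\Psi_z-\pi_0\Psi_z$ affects only the pieces of order $-1$ on the marked cells.

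Consider the probability that the piece on $[z_j,z_j+b_0]$ is tame after this translation is subtracted. It is at least $N^{-o(1)}p_1$ by Lemma 5.1(i). It is at most $N^{o(1)}p_1$, since the event forces an increment of at least $\zeta_1-o(\zeta)$ over an interval of length $\eta$.

In the same way, the joint probability for the cells meeting $I_1,\dots,I_m$ is $N^{o(1)}p_2$. For the upper bound, use the sum of the increments over the $I_j$, whose variance is at most $\eta$. Independence and (5.6) now give

$$EZ\ge N^{-o(1)}M^{km}a^kp_1^mp_2=N^{-o(1)}\Theta,\qquad \sum_zP(E_z)\le N^{o(1)}\Theta.\tag{5.7}$$

*Step 6. The second moment.* For two candidates $z,z'$ and $0\le i<k$, let $S_i$ be the set of $j$ for which $z_j$ and $z_j'$ lie in the same $b_{i+1}$-cell. Let $l_j$ be the number of $i$ with $j\notin S_i$. The sets $S_i$ increase with $i$, so they change at most $m$ times.

Condition on all pieces used by $E_z$. The requirements of $E_{z'}$ at different orders remain independent. At order $i\ge0$, the pieces with $j\notin S_i$ must lie in a translate, of energy $o(L)$, of a section of $\mathcal A_i$. By Lemmas 5.1(ii) and 5.2, this has probability at most $N^{o(1)}f_{S_i-i}$.

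Divide $0,\dots,k-1$ into runs of $m$ consecutive integers. On a run where $S_i=S$ is constant, (5.1) bounds the product of these probabilities by $N^{o(1)}a^{m-|S|}$. On the at most $m$ other runs, bound the product by $1$. Since $\sum_i(m-|S_i|)=\sum_jl_j$, the product over all $i\ge0$ is at most

$$N^{o(1)}a^{-m^2}a^{\sum_jl_j/m}\le N^{o(1)}M^{m^3}\prod_jM^{-(m-1)l_j/m}.\tag{5.8}$$

The pieces of order $-1$ give a further factor $N^{o(1)}p_1$ for each $j$ with $z_j'\ne z_j$. They also give a factor $N^{o(1)}p_2$ if $|\sum z_j'-\sum z_j|>cb_0$, for a suitable $c$.

For given $z_j$ and $l_j$ there are at most $M^{l_j+1}$ choices of $z_j'$. Hence the candidates with $|\sum z_j'-\sum z_j|>cb_0$ contribute to $\sum_{z'}P(E_{z'}|E_z)$ at most

$$N^{o(1)}M^{m^3}p_2\Big(1+p_1\sum_{l<k}M^{1+l/m}\Big)^m\le N^{o(1)}M^{m^3+m}(1+\Theta).$$

For the remaining candidates, fix $(l_j)$ and choose $j_*$ with $l_{j_*}$ maximal. Given the other coordinates, $z'_{j_*}$ has $O(1)$ possible values. By (5.8), their contribution is at most

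$$N^{o(1)}M^{m^3+m}M^{\sum_jl_j/m-l_{j_*}}\le N^{o(1)}M^{m^3+m},$$

and there are at most $k^m$ choices of $(l_j)$.

With (5.7), we obtain $EZ^2\le N^{o(1)}M^{2m^3}\Theta(1+\Theta)$. Therefore

$$P(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge N^{-2m^3/k-o(1)}\min(1,\Theta).\qquad∎$$

To pass to dependent observations we use a form of the "whitening by windowing" principle (Hart 1996). The proof is a Lindeberg replacement, with near and distant dependence separated as in Chen (1975).

**Lemma 5.3** *Let $C_1,\dots,C_D$ partition $\mathbf R$. Put $p=P(X_0\in U_h)$ and $\pi_j=P(Y_0\in C_j|X_0\in U_h)>0$. Suppose that $P(Y_t\in C_j|\mathcal G_t)\le\kappa\pi_j$ for all $j$, and that $P(X_t\in U_h|X_0\in U_h)\le\vartheta$ for $t\ge1$, where $p\le\vartheta\le1$. Then, for every integer $s\ge1$, the total variation distance between the vector of counts $\#\{t\le n:X_t\in U_h,Y_t\in C_j\}$ and a vector of independent Poisson variables with means $np\pi_j$ is at most*

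$$4\kappa s\sqrt\vartheta\,(2+\log n)+4nD\,\alpha_{\rm mix}(s).$$

**Proof of Lemma 5.3:** Let $\xi_{tj}=I_{\{X_t\in U_h,Y_t\in C_j\}}$, and let $S_t$ be the count vector up to time $t$, with $S_t=0$ for $t\le0$. Let $\Pi_v$ have independent Poisson coordinates with means $v\pi_j$. For $0\le\phi\le1$, put $\phi_v(z)=E\phi(z+\Pi_v)$, and write $\nabla_j$ for the forward difference in coordinate $j$.

Bessel's inequality for the Poisson-Charlier polynomials of degree two gives $\frac{v^2}2\sum_{i,j}\pi_i\pi_j(\nabla_i\nabla_j\phi_v)^2\le1$. Also $|\nabla_i\nabla_j\phi_v|\le2$. Thus

$$\Big\{\sum_{i,j}\pi_i\pi_j(\nabla_i\nabla_j\phi_v(z))^2\Big\}^{1/2}\le2\min(1,1/v).\tag{5.9}$$

Let $\psi_t=\phi_{(n-t)p}$ and $w_t=\min\{1,1/((n-t)p)\}$. We must bound $\sum_tE\{\psi_t(S_t)-\psi_{t-1}(S_{t-1})\}$. Since $\partial_v\phi_v=\sum_j\pi_j\nabla_j\phi_v$, Taylor's formula and (5.9) show that the $t$-th term is within $p^2w_t$ of $E\sum_j(\xi_{tj}-p\pi_j)\nabla_j\psi_t(S_{t-1})$. This expectation equals

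$$E\sum_j(\xi_{tj}-p\pi_j)\nabla_j\psi_t(S_{t-s})+\sum_{\max(0,t-s)<u<t}E\sum_{i,j}\xi_{ui}(\xi_{tj}-p\pi_j)\nabla_i\nabla_j\psi_t(S_{u-1}).$$

The first term is at most $4D\alpha_{\rm mix}(s)$ in absolute value.

In the term indexed by $u$, condition on $\mathcal G_u$. The numbers $\gamma_{ij}=E(\xi_{ui}\xi_{tj}|\mathcal G_u)$ satisfy $\gamma_{ij}\le\kappa^2\pi_i\pi_j$. Hence

$$\sum_{i,j}\frac{\gamma_{ij}^2}{\pi_i\pi_j}\le\kappa^2I_{\{X_u\in U_h\}}P(X_t\in U_h|\mathcal G_u).$$

By (5.9) and two applications of the Cauchy-Schwarz inequality, the part containing $\xi_{tj}$ is at most $2\kappa p\sqrt\vartheta\,w_t$ in absolute value. The part containing $p\pi_j$ is at most $2\kappa p^2w_t$. Sum over $u$ and $t$, using $\sum_tpw_t\le2+\log n$. ∎

**Proof of Theorems 2.1 and 3.1:** By continuity, (A2) holds on a slightly larger range of levels. After shrinking $J$ a little, we may assume that $F(J|x)<1$.

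Let $F_h$ and $g_h$ be the distribution function and density of $Y_0$ given $X_0\in U_h$. By (A1), $F_h$ converges uniformly to the distribution function of $F(\cdot|x)$, and $g_h\to g(\cdot|x)$ in $C^2(J)$. Since the window is symmetric, $\sup_J|g_h-g(\cdot|x)|=O(h^2)$.

*Step 1. Reduction to an independent sample.* Apply Lemma 5.3 with $\vartheta=ch$ and $s=\lceil n^{1/(4d+16)}\rceil$. By (B1) and (B3), its bound tends to zero whenever $\kappa$ is bounded and $D=O(n^3)$.

First take fixed partitions into intervals of equal $F(\cdot|x)$-measure. This shows that $\widehat F_n(\cdot|x)\to F(\cdot|x)$ in probability, uniformly on $\mathcal I_r$. An empirical MV-set $\widehat C$ at level $\alpha$ therefore satisfies $F(\widehat C|x)\ge\alpha-o_P(1)$ and $\mathrm{Leb}(\widehat C)\le\mu(\alpha|x)+o_P(1)$. It follows that

$$\int_{\widehat C\,\triangle\,\Gamma(\alpha)}|g(y|x)-\lambda_\alpha|\,dy=o_P(1),$$

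uniformly on $A$. By (A2), with probability tending to one, every such $\widehat C$ has $r$ components, and its endpoints converge uniformly to those of $\Gamma(\alpha)$. The same is true for an independent sample from $F_h$.

Next partition $J$ into $n^3$ equal cells, and take $\mathbf R\setminus J$ as one more cell. By (A1) and (B2), $\kappa$ is bounded. We can therefore couple the responses in the window with a Poisson process of intensity $np\,dF_h$, so that all cell counts agree with probability tending to one. With probability tending to one, no cell in $J$ contains two points.

The two versions of $\widehat\mu$ then differ by $O(n^{-3})$ on $A$, and the two versions of $\nu_n$ differ by $O(N^{-1/2})$. Conditioning on the Poisson total, we may assume from now on that we have an *i.i.d.* sample from $F_h$ of deterministic size $N\asymp n_h$. Put $L=\log N$ and $\rho=(L/N)^{1/3}\asymp\delta_n^*$.

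*Step 2. The bias.* Let $Q=F_h^{-1}$ and $q=Q'$. By the implicit function theorem, the equations

$$q(\tau_j)=1/\lambda_\alpha^h\quad(1\le j\le m),\qquad \sum_j(-1)^j\tau_j=\alpha$$

have a solution $\tau(\alpha),\lambda_\alpha^h$ with two uniformly bounded derivatives in $\alpha$. The points $Q(\tau_j(\alpha))$ are within $O(h^2)$ of the ordered endpoints of $\Gamma(\alpha)$, and $\lambda_\alpha^h=\lambda_\alpha+O(h^2)$.

Put $a_j=(-1)^j\lambda_\alpha^hQ''(\tau_j)/2$. These numbers are bounded away from $0$ and $\infty$. Differentiating the equations gives $(-1)^j\tau_j'=\theta_j$, with $\theta_j$ as in §2.

Let $\mu_h(\alpha)=\sum_j(-1)^jQ(\tau_j(\alpha))$, so that $\mu_h'=1/\lambda^h_\alpha$. Since $\sqrt Nh^2=O(1)$, the bias terms

$$\sqrt N\{\mu_h(\alpha)-\mu(\alpha|x)\}\quad\text{and}\quad\sqrt N\int_{\Gamma(\alpha)}\{g_h(y)-g(y|x)\}\,dy\tag{5.10}$$

are uniformly bounded and Lipschitz in $\alpha$. Their moduli are $O(\delta)=o(\ell(\delta))$.

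*Step 3. Gaussian approximation and long lags.* Choose a fixed interval $T=[t_0,t_1]\subset(0,1)$ that contains a fixed neighbourhood of all the $\tau_j(\alpha)$, with $Q(T)\subset J$ for large $n$.

By Csörgő and Révész (1978), the uniform quantile process can be coupled with a Brownian bridge $B$ with uniform error $O_P(L/\sqrt N)$. Hence the order statistics satisfy

$$Y_{(i)}=\widetilde Q(i/N)+O_P(L/N),\qquad \widetilde Q=Q+N^{-1/2}qB,$$

uniformly for $i/N\in T$. With probability tending to one,

$$|B(t)-B(t')|\le c\sqrt{L\max(|t-t'|,1/N)}\quad\text{for all }t,t',\tag{5.11}$$

and the same bound holds for $qB$ on $T$.

For a small fixed $\epsilon_0$, let

$$V(\alpha)=\min\Big\{\sum_j(-1)^j\widetilde Q(u_j):\ \sum_j(-1)^ju_j=\alpha,\ \|u-\tau(\alpha)\|\le\epsilon_0\Big\}.$$

On this domain, $\sum_j(-1)^jQ(u_j)\ge\mu_h(\alpha)+c\|u-\tau(\alpha)\|^2$. By (5.11), every minimizer lies within $c\rho$ of $\tau(\alpha)$.

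The empirical volume is the minimum of $\sum_j(-1)^jY_{(i_j)}$ over ordered indices with $\sum_j(-1)^ji_j=\lceil\alpha N\rceil-r$. By Step 1, its minimizers satisfy $i_j/N=\tau_j(\alpha)+o_P(1)$. Rounding in both directions and using (5.11), we obtain

$$\sup_{\alpha\in A}|\widehat\mu(\alpha|x)-V(\alpha)|=O_P(L/N).\tag{5.12}$$

Let $B^*(\alpha)=\sum_j(-1)^jB(\tau_j(\alpha))$. The sets with endpoints $\tau_j(\alpha)$ are nested and have measure $\alpha$, so $B^*$ is a Brownian bridge restricted to $A$. The location of the minimizers, (5.11) and (5.12) give

$$\sqrt N\lambda_\alpha^h\{\widehat\mu(\alpha|x)-\mu_h(\alpha)\}=B^*(\alpha)+O_P(\sqrt{\rho L}).\tag{5.13}$$

The sum of the uniform empirical and quantile processes is $O_P(N^{-1/4}L^{1/2})$ in the supremum norm (Kiefer 1970). Since $h^2=O(N^{-1/2})$, this and (5.11) yield

$$\sqrt N\Big\{\widehat F_n(\Gamma(\alpha)|x)-\int_{\Gamma(\alpha)}g_h\Big\}=-B^*(\alpha)+O_P(N^{-1/4}L^{1/2}).\tag{5.14}$$

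Both expansions are uniform on $A$. The error in (5.13) is $o_P(\ell(\delta))$ if $\delta/\rho\to\infty$, and the error in (5.14) is $o_P(\ell(\delta))$ if $\sqrt N\delta\to\infty$. Lévy's theorem for $B^*$ and Step 2 now prove part (ii) of both theorems and the assertion about $\nu_n$.

*Step 4. The local model.* From now on $L/N\ll\delta\ll\rho$. Define

$$\widetilde W(t)=B(t)-B(t_0)+\int_{t_0}^t\frac{q'(u)}{q(u)}B(u)\,du,\qquad t\in T.$$

Then $d(qB)=q\,d\widetilde W$. The process $\widetilde W$ is a Brownian motion plus an adapted drift whose rate is bounded by $c\sup|B|$. By Girsanov's theorem, its law has uniformly bounded relative entropy with respect to Wiener measure. Consequently, events whose Wiener probability tends to zero also have probability tending to zero for $\widetilde W$. In particular, $\widetilde W$ satisfies (5.11).

Consider a block $[\alpha_0,\alpha_0+\rho]\subset A$. Evaluate $\tau_j$, $a_j$ and $\theta_j$ at $\alpha_0$, and put

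$$W_j(y)=(-1)^jN^{1/6}\{\widetilde W(\tau_j+(-1)^jN^{-1/3}y)-\widetilde W(\tau_j)\},\qquad|y|\le2KL^{1/3}.$$

Define $\Xi_0$ and $\Xi_1$ from these paths. Take $K$ large. By (5.11) and the quadratic growth of $H$, with probability tending to one $\Omega_K$ holds in every block. Likewise, the minimizers defining $V$ in each block lie within $K\rho$ of $\tau(\alpha_0)$.

For $|t-\tau_j|\le2K\rho$, integration by parts gives

$$q(t)B(t)-q(\tau_j)B(\tau_j)=q(\tau_j)\{\widetilde W(t)-\widetilde W(\tau_j)\}+O_P(\rho^{3/2}L^{1/2}).$$

The second order Taylor expansion of $Q$ at $\tau_j$ has error $O(\rho^3)$ on this range. Insert both expansions into $V$. Apply the Taylor expansion also to $\mu_h$, which is the same minimum without noise. Uniformly over blocks and $0\le s\le L^{1/3}$, we obtain

$$\sqrt N\lambda_{\alpha_0}^h(V-\mu_h)(\alpha_0+N^{-1/3}s)=\text{const}+N^{-1/6}\Xi_0(s)+O_P(L/\sqrt N),\tag{5.15}$$

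where the constant depends only on the block.

By (5.10) and (5.13), $v_n=O_P(1)$ uniformly, and $\lambda_\alpha$ is Lipschitz. Thus (5.12) and (5.15) show that, within a block, each increment of $v_n$ at lag at most $\delta$ equals $(1+o(1))N^{-1/6}$ times the corresponding increment of $\Xi_0$. The error is $O_P(\delta+L/\sqrt N)=o_P(\ell(\delta))$.

For $B^*$, note that $\widetilde W-B$ has Lipschitz constant $O_P(1)$, and that

$$\tau_j(\alpha_0+N^{-1/3}s)=\tau_j+(-1)^j\theta_jN^{-1/3}s+O(\rho^2).$$

The increments of $B^*$ at lag at most $\delta$ therefore equal those of $N^{-1/6}\sum_jW_j(\theta_js)$, up to $O_P(\delta+N^{-1/4}L^{1/2})$.

In view of (5.14), part (i) of both theorems now follows if we show, for $\iota=0,1$, that the largest increment of $\Xi_\iota$ over the blocks is

$$(1+o_P(1))\,\sigma\sqrt{2\eta\log(1/\delta)},\qquad\eta=N^{1/3}\delta.$$

We prove the upper bound for lags at most $\eta$ and the lower bound for lag exactly $\eta$. By the entropy bound, we may assume that $\widetilde W$ is a Brownian motion.

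*Step 5. Combining the blocks.* Fix $\epsilon\in(0,1)$ and put $\zeta_\pm^2=2\sigma^2\eta(1\pm\epsilon)\log(1/\delta)$. Since $\log(1/\delta)\asymp L$, Theorem 2.3 applies, with

$$\Theta_\pm=N^{-1/3}\delta^{\pm\epsilon}.$$

Cover $A$ by $O(1/\rho)$ blocks, with consecutive blocks overlapping by at least $\rho/2$. Any two levels at distance at most $\delta$ lie in a common block. By Theorem 2.3(i), the probability that some block has an increment of absolute size at least $\zeta_+$ is at most $N^{o(1)}\delta^\epsilon+o(1)\to0$.

Among these blocks choose $N^{1/3-o(1)}$ whose starting points are separated by a large multiple of $\rho$. Each $|\tau_j'|$ is bounded below, and the ranges of $\tau_1,\dots,\tau_m$ are separated. The chosen blocks therefore use increments of $\widetilde W$ on disjoint intervals, and are independent.

By Theorem 2.3(ii), each chosen block has an increment of at least $\zeta_-$ at lag $\eta$ with probability at least $N^{-o(1)}\min(1,N^{-1/3}\delta^{-\epsilon})$. The sum of these probabilities tends to infinity. Hence at least one such increment occurs with probability tending to one. Let $\epsilon\downarrow0$. ∎

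**Proof of Corollary 4.1:** We have $\mu'(\alpha|x)=1/\lambda_\alpha$, the function $\lambda_\alpha$ is Lipschitz, and $v_n=O_P(1)$ uniformly. Therefore

$$\frac{\lambda_\alpha}{\widehat\lambda_\alpha}-1=\frac{v_n(\alpha+\delta)-v_n(\alpha)}{\sqrt N\,\delta}+O_P(\delta+N^{-1/2}),$$

uniformly in $\alpha$. Since $\delta/\delta_n^*\to0$, the error is of smaller order than $\sqrt{\log(1/\delta)/(N\delta)}$. Apply the last statement of Theorem 2.1(i). ∎

## References

Alon, N., Newman, I., Shen, A., Tardos, G. and Vereshchagin, N. (2007). Partitioning multi-dimensional sets in a small number of "uniform" parts. *European J. Combin.* **28** 134-144.

Berthet, P. and Einmahl, J.H.J. (2022). Cube root weak convergence of empirical estimators of a density level set. *Ann. Statist.* **50** 1423-1446. arXiv:2006.02229.

Chen, L.H.Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* **3** 534-545.

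Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882-894.

Einmahl, J.H.J. and Mason, D.M. (1992). Generalized quantile processes. *Ann. Statist.* **20** 1062-1078.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893-1901.

Grübel, R. (1988). The length of the shorth. *Ann. Statist.* **16** 619-628.

Hart, J.D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonparametr. Statist.* **6** 115-142.

Kiefer, J. (1970). Deviations between the sample quantile process and the sample d.f. In *Nonparametric Techniques in Statistical Inference*, M.L. Puri (ed.), 299-319. Cambridge University Press.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191-219.

Kistler, N. (2015). Derrida's random energy models. In *Correlated Random Systems: Five Different Methods*, Lecture Notes in Math. **2143** 71-120. Springer.

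Mason, D.M. (1984). A strong limit theorem for the oscillation modulus of the uniform empirical quantile process. *Stoch. Processes and Appl.* **17** 127-136.

Polonik, W. (1997). Minimum volume sets and generalized quantile processes. *Stoch. Processes and Appl.* **69** 1-24.

Polonik, W. and Yao, Q. (2002). Set-indexed conditional empirical and quantile processes based on dependent data. *J. Multivariate Anal.* **80** 234-255.

Siddiqui, M.M. (1960). Distribution of quantiles in samples from a bivariate population. *J. Res. Nat. Bur. Standards* **64B** 145-150.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323-339.

Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86-107.
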